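\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ReLU}{\mathtt{ReLU}}
\newcommand{\Step}{\mathtt{Step}}
\newcommand{\SGM}{\mathtt{SGM}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Self-Regularity Beyond Non-Negative Output Weights:\\ Sharp Sample Exponents for Overparameterized Two-Layer ReLU Networks}
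\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that a two-layer network with non-negative output weights that fits polynomially many samples has a bounded output layer and generalizes, whatever its width. They asked whether non-negativity can be relaxed. We study the following form of their question: \emph{how many samples are needed when $s$ of the output weights may be negative and arbitrarily large?} For bias-free ReLU networks on $\R^d$ and every fixed $s$, we prove that the answer is $d^{\kappa_s}$ up to logarithmic factors, where
\[
\kappa_0=1,\quad \kappa_1=\tfrac32,\quad \kappa_2=\tfrac74,\quad \kappa_3=\tfrac{23}{12},\quad \kappa_4=\tfrac{37}{18},\quad\dots,\quad \kappa_s=\tfrac12\sqrt s+O(1)
\]
are given by an explicit recursion. Above this threshold, every network with small training error has a bounded outer norm away from its negative neurons, and its clipped output generalizes. Below it, the networks interpolate arbitrary non-negative labels. The results (a) hold for every centered log-concave input distribution, (b) are uniform in the width, (c) involve no training algorithm, and (d) require no bound on any weight and no separation between neurons. The upper bound uses a dual certificate built from a Stein kernel. The lower bound is a multiscale memorization scheme in which each negative neuron provides one more scale.
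\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A wide neural network has many more parameters than it has training samples, so counting parameters does not explain its performance on new data. Bounds in terms of the size of the weights~\cite{Bar98,NTS15,GRS18} avoid this difficulty, but they leave open why the weights of a trained network should be small. One possible reason is the bias of the training algorithm. Another is that the architecture and the data leave no alternative. For example, a sign constraint on the coefficients can replace a penalty in high-dimensional linear regression~\cite{Mei13,SH13}.

Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{GKZ} established such a \emph{self-regularity} property for bias-free two-layer networks with non-negative output weights. In the ReLU case they proved that, given $O(d\log d)$ samples in $\R^d$, every network with small training error has a bounded \emph{outer norm}, which is the $\ell_1$ norm of its output weights. They deduced that all these networks generalize from $O(d^6\log^3d)$ samples. Their argument bounds the contribution of each neuron by the output of the whole network, and so it breaks down as soon as one weight is negative. In~\cite[Section~4]{GKZ} they observe that cancelling pairs of neurons make the outer norm unbounded, and they ask whether the sign assumption can nevertheless be relaxed.

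We allow $s$ negative output weights along with any number of positive ones, and we put no constraint on magnitudes or directions. For every fixed $s$ and every centered log-concave input distribution, we find the exact exponent $\kappa_s$ of the sample size at which self-regularity sets in.
\begin{itemize}
\item If $N\ge d^{\kappa_s}\,\mathrm{polylog}(d)$, a small training error forces the positive neurons to have bounded total weight, except for those nearly parallel to a negative neuron (Theorem~\ref{thm:outer}). The generalization gap of the clipped output is then uniformly small (Theorem~\ref{thm:gen}).
\item If $N\le d^{\kappa_s}/\mathrm{polylog}(d)$, the networks interpolate any non-negative labels (Theorem~\ref{thm:interp}). Zero training error then gives no guarantee on new data.
\end{itemize}
Thus a single negative weight raises the sample complexity from $d$ to $d^{3/2}$, and a second raises it to $d^{7/4}$. Each further one raises the exponent again, although it adds only $O(d)$ parameters.

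The reason is that negative neurons let the positive ones act locally. The network
\begin{equation}\label{eq:bump}
\ReLU\bigl((v+z)^Tx\bigr)+\ReLU\bigl((v-z)^Tx\bigr)-2\,\ReLU(v^Tx)=\bigl(|z^Tx|-|v^Tx|\bigr)_+
\end{equation}
uses the same negative neuron for every $z$. With a suitable $z$, it changes the output at one chosen sample near the hyperplane $v^\perp$ and at no other sample. A second negative neuron lets us lower the outputs at these samples as well as raise them. They then cease to be constraints, and samples farther from the hyperplane come within reach. This process gives the recursion for $\kappa_s$. Most of our work goes into showing that no placement of the negative neurons does better.

The closest earlier work is~\cite{GKZ}. Sign restrictions also appear in computational learning theory. Positive combinations of ReLUs can be learned in polynomial time~\cite{DDWZ26}, and so can networks with a fixed number of negative output weights~\cite{Few}. The latter paper gives an algorithm for noiseless Gaussian examples from a target of known width and outer norm at most one. Our question is different, as it concerns \emph{all} networks that fit the data, with neither width nor norm given. Without sign restrictions, wide networks interpolate any labels on generic inputs~\cite{BELM20}, so no statement of this kind is possible.

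Several of our tools come from elsewhere. Dual certificates that vanish quadratically at prescribed points, and the division of atoms into near and far ones, are standard in super-resolution~\cite{CFG13}. Zhou, Ge and Jin~\cite{ZGJ21} used test functions to bound weighted squared angles between student and teacher neurons, for the Gaussian population loss and a separated teacher. Our certificate uses Fathi's Stein kernel~\cite{Fat19} and Klartag's moment bound~\cite{Kla14}. The main new step is to make a certificate valid on a finite sample of nearly optimal size, for all configurations of the negative neurons at once.

\subsection*{Preliminaries}

\paragraph{Notation.} We write $[N]=\{1,\dots,N\}$, $\ReLU(t)=t_+=\max\{t,0\}$, $\Step(t)=\ind\{t\ge0\}$ and $\SGM(t)=1/(1+e^{-t})$. The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_1,e_2,\dots$, and $\Pi_U$ is the orthogonal projection onto a subspace $U$. Given i.i.d.\ copies $X_1,\dots,X_N$ of the input $X$, we put
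\[
\E g=\E[g(X)],\qquad \E_Ng=\frac1N\sum_{i\le N}g(X_i),\qquad \|g\|_N=(\E_Ng^2)^{1/2},
\]
and we define $\Pb(A)$ and $\Pb_N(A)$ for $A\subset\R^d$ accordingly. Unless stated otherwise, $C,c>0$ depend only on $s$ and may change from line to line, and ``$d$ large'' means larger than a constant depending only on $s$.

\paragraph{Setup.} Let $\cF_s$ be the class of networks
\begin{equation}\label{eq:net}
f(x)=u^Tx+\sum_{1\le j\le\overline m}a_j\,\ReLU(w_j^Tx)-\sum_{1\le l\le s}b_l\,\ReLU(v_l^Tx),
\end{equation}
where $\overline m\in\mathbb N$, $u\in\R^d$ and $a_j,b_l\ge0$ are arbitrary. By homogeneity we take the $w_j$ and $v_l$ to be unit vectors. A network is understood to come with its parameters. The subclass with $u=0$ is denoted by $\cF_s^0$, so that $\cF_0^0$ is the ReLU class of~\cite{GKZ}. The training error on data $(X_i,Y_i)$, $i\in[N]$, is
\[
\hL(f)=\frac1N\sum_{i\le N}\bigl(Y_i-f(X_i)\bigr)^2 .
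\]
A positive neuron can cancel against a parallel negative one, so an outer norm bound has to discount such neurons.

\begin{definition}\label{def:norm}
For a network~\eqref{eq:net} with $s\ge1$, let $\Delta(w)=\min_{l\le s}\min\{\|w-v_l\|,\|w+v_l\|\}$. Its \emph{outer norm at resolution $r$} is
\[
\|a\|_{(r)}=\sum_{j:\,\Delta(w_j)\ge r}a_j\,\Delta(w_j)^2 .
\]
\end{definition}

\paragraph{Distributional assumption.} The pairs $(X_i,Y_i)$ are i.i.d. Our three theorems use the following condition.

\begin{assumption}\label{as:lc}
The input $X\in\R^d$ has a log-concave density and is isotropic, that is, $\E X=0$ and $\E XX^T=I_d$.
\end{assumption}

The classes $\cF_s$ and $\cF_s^0$ are invariant under invertible linear changes of the input. Our results therefore cover every centered log-concave density, with the outer norm computed in isotropic coordinates. Examples are Gaussians with any non-singular covariance and uniform distributions on centered convex bodies. The coordinates need not be independent, and the distribution need not be symmetric.

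\paragraph{The exponents.} Put $\kappa_0=1$. For $s\ge1$, let $\kappa_s$ be the solution of
\begin{equation}\label{eq:kappa}
\kappa_s=\frac32+\sum_{1\le j<s}\Bigl(\kappa_j+\frac12-\kappa_s\Bigr)_+ .
\end{equation}
There is exactly one solution, because the right side is continuous and non-increasing in $\kappa_s$.

\begin{lemma}\label{lem:kappa}
The sequence $(\kappa_s)_{s\ge0}$ is strictly increasing, and for $s\ge1$,
\[
\frac{1+\sqrt{s+1}}2\le\kappa_s\le\frac{3+\sqrt{s-1}}2 .
\]
If $G\ge1$, $r>0$ and $r_j=rG^{2\kappa_j}$ for $j\ge0$, then for every $k\ge1$,
\begin{equation}\label{eq:scales}
\frac{r_k}{G}\prod_{1\le j<k}\min\Bigl\{1,\frac{r_k}{G\,r_j}\Bigr\}=r_0 .
\end{equation}
\end{lemma}

Both the upper and the lower bound use the recursion through identity~\eqref{eq:scales}.

\paragraph{Paper organization.} Section~\ref{sec:outer} states the outer norm bound and the matching interpolation theorem. Section~\ref{sec:gen} treats generalization and sample complexity. Section~\ref{sec:concl} lists open problems, and Section~\ref{sec:proofs} contains the proofs.

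\section{Outer Norm Bounds}\label{sec:outer}

\subsection{Self-Regularity with Negative Output Weights}

Our first result bounds the outer norm of a network by the size of its outputs on the sample.

\begin{theorem}\label{thm:outer}
For every $s\ge1$ there are $C_0,C,c>0$ with the following property. Suppose that Assumption~\ref{as:lc} holds, that $d$ is large, that $d\le N\le\exp(d^c)$, and that
\begin{equation}\label{eq:rho}
\rho\triangleq\frac{d^{\kappa_s}(C_0\ln N)^{8\kappa_s}}{N}\le1 .
\end{equation}
Then, with probability at least $1-e^{-c\sqrt d}$,
\[
\|a\|_{(\rho)}\le C\|f\|_N\qquad\text{for every } f\in\cF_s .
\]
In particular, if $\delta\ge0$, $M>0$ and $\E Y^2\le M^2$, then
\[
\Pb\Bigl(\sup_{f\in\cF_s:\ \hL(f)\le\delta^2}\|a\|_{(\rho)}\le C(\delta+2M)\Bigr)\ge1-e^{-c\sqrt d}-o_N(1),
\]
where the $o_N(1)$ term is the probability that $\frac1N\sum_iY_i^2>4M^2$.
\end{theorem}

We prove Theorem~\ref{thm:outer} in Section~\ref{sec:pf-outer}.

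For each $\theta\ge\rho$, the theorem bounds by $C(\delta+2M)/\theta^2$ the total weight of the neurons at distance at least $\theta$ from all the $\pm v_l$. The directions $v_l$ may depend on the data and may be arbitrarily close to one another. Some positive resolution is unavoidable. Indeed, take a generic $v$ and a small enough non-zero $z\perp v$. Then~\eqref{eq:bump} vanishes on the whole sample, and so does every multiple of it.

\subsection{Interpolation Below the Threshold}

The next result shows that $\kappa_s$ cannot be lowered for any distribution that satisfies Assumption~\ref{as:lc}.

\begin{theorem}\label{thm:interp}
Let $s\ge1$. Suppose that Assumption~\ref{as:lc} holds, that $d$ is large, and that $N\le d^{\kappa_s}/(\ln d)^{4\kappa_s}$. With probability at least $1-1/d$, both of the following hold.
\begin{itemize}
\item[(a)] For every $y\in\R_{\ge0}^N$, some $f\in\cF_s^0$ satisfies $f(X_i)=y_i$ for all $i\in[N]$.
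\item[(b)] For every $y\in\R^N$ and $A>0$, some $f\in\cF_s$ with $\|a\|_{(1)}\ge A$ satisfies $f(X_i)=y_i$ for all $i\in[N]$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pf-interp}. It chooses the directions of the negative neurons before seeing the data.

\subsection{Non-Negative Weights, Other Activations and Other Inputs}\label{sec:other}

For $s=0$, standard empirical process tools already give a linear sample size under weaker assumptions than those of~\cite{GKZ}. We record this to justify the value $\kappa_0=1$. Part (a) is an instance of the small-ball method~\cite{KM15}.

\begin{proposition}\label{prop:zero}
Let $\sigma\ge0$ be a non-decreasing activation, and let $t\in\R$ satisfy $\sigma(t)>0$. Let $X$ have any distribution such that $\Pb(w^TX\ge t)\ge\eta>0$ for all $w$ in a set $\mathcal W\subset\R^d$.
\begin{itemize}
\item[(a)] If $N\ge Cd/\eta^2$, then with probability at least $1-e^{-c\eta^2N}$, every $f(x)=\sum_ja_j\sigma(w_j^Tx)$ with $a_j\ge0$ and $w_j\in\mathcal W$ satisfies $\|a\|_1\le2\,\E_Nf/(\eta\,\sigma(t))$. Here $C,c$ are absolute constants.
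\item[(b)] Suppose also that $\sigma=\ReLU$, that $\mathcal W$ is the unit sphere, that $\E(w^TX)^4\le B^4$ on $\mathcal W$, and that $|Y|\le M$. Let $\alpha>0$. If $N\ge C(\alpha,\delta,M,B,\eta,t)\,d$, then with probability at least $1-3e^{-d}$, every $f\in\cF_0^0$ with $\hL(f)\le\delta^2$ satisfies $\E(Y-f(X))^2\le\delta^2+\alpha$.
\end{itemize}
\end{proposition}

The proof is in Section~\ref{sec:pf-rest}. The hypothesis of (a) holds in all three settings of~\cite[Section~2]{GKZ}. For the sigmoid, take $t=0$, $\eta=1/2$ and $\mathcal W=\R^d$. For the step activation, take $t=\eta$. For the ReLU, apply the Paley--Zygmund inequality. Conversely, if $N\le d$ and the inputs are linearly independent, then ReLUs along a dual basis interpolate any non-negative labels.

For $s\ge1$ this generality is impossible, as two examples show.

\paragraph{Sigmoid and step networks.} Let $X$ have a density and let $d\ge2$. Choose $w$ orthogonal to $X_i$ and to no other sample. For small $\epsilon>0$, the step neurons with weights $w\pm\epsilon X_i$ differ only at $X_i$. Hence the value vectors of step neurons span $\R^N$. Those of sigmoid neurons do too, by rescaling the weights and using that a span is closed. Both activations satisfy $-\sigma(t)=\sigma(-t)-1$ for $t\ne0$, and $1=2\,\SGM(0)=\Step(t)+\Step(-t)$. So one negative sigmoid weight, or two negative step weights, allow interpolation of all labels at every sample size.

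\paragraph{Discrete inputs.} Let $X$ be uniform on $\{\pm1\}^d$, and take $v=e_1$ and $z=X_i/(d-1)$ in~\eqref{eq:bump}. On the cube this function is non-zero only at $\pm X_i$. Hence, with high probability, $\cF_1^0$ interpolates all non-negative labels as long as $N=o(2^{d/2})$. Moment and small-ball conditions like those of~\cite{GKZ} therefore cannot replace Assumption~\ref{as:lc}.

\section{Generalization Guarantees via Outer Norm Bounds}\label{sec:gen}

\subsection{The Learning Setting}

Assume now that $|Y|\le M$ almost surely, and let $\cL(f)=\E(Y-f(X))^2$ be the population risk. As in~\cite{GKZ}, we want one guarantee that covers all networks with $\hL(f)\le\delta^2$.

We saw that~\eqref{eq:bump} can vanish on the sample without vanishing almost everywhere. The risk of its multiples is unbounded, at every sample size. We therefore predict with the clipped output
\[
\bar f(x)=\max\{-M,\min\{f(x),M\}\}.
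\]
The hypothesis on the training error still concerns $f$ itself. Note that $\hL(\bar f)\le\hL(f)$.

\subsection{The Generalization Guarantees}

\begin{theorem}\label{thm:gen}
Let $s\ge1$, $\delta\ge0$ and $M>0$.
\begin{itemize}
\item[(a)] {\bf (Above the threshold)} Suppose that the hypotheses of Theorem~\ref{thm:outer} hold and that $|Y|\le M$ almost surely. With probability at least $1-e^{-c\sqrt d}$, every $f\in\cF_s$ with $\hL(f)\le\delta^2$ satisfies
\[
\bigl|\cL(\bar f)-\hL(\bar f)\bigr|\le CM(\delta+M)\rho^{1/3},
\]
and hence $\cL(\bar f)\le\delta^2+CM(\delta+M)\rho^{1/3}$.
\item[(b)] {\bf (Below the threshold)} Suppose that the hypotheses of Theorem~\ref{thm:interp} hold. Let $Y$ be uniform on $\{0,M\}$ and independent of $X$. With probability at least $1-1/d$, some $f\in\cF_s^0$ has $\hL(f)=0$ and $\cL(\bar f)\ge M^2/4$.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:gen} in Section~\ref{sec:pf-gen}.

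Part (a) needs more than Theorem~\ref{thm:outer} and a norm-based bound, because the negative neurons and their neighbours may have unbounded weights. We show that, outside a set of small measure, these neurons add up to a piecewise linear function with $O(sd)$ parameters and a small remainder.

\subsection{Sample Complexity Analysis}

Fix $s$, $\delta$, $M$ and a target gap $\alpha<M^2/4$. By Theorem~\ref{thm:gen}, a sample of size $O(d^{\kappa_s}(\ln d)^{8\kappa_s})$ guarantees a gap of at most $\alpha$, while a sample of size $d^{\kappa_s}(\ln d)^{-4\kappa_s}$ does not. The sample complexity is therefore $d^{\kappa_s}$ up to logarithmic factors, with or without the linear term in~\eqref{eq:net}. The first exponents are as follows.
\[
\begin{array}{c|cccccc}
s&0&1&2&3&4&5\\\hline
\kappa_s&1&3/2&7/4&23/12&37/18&157/72
\end{array}
\]
In particular, the sample complexity is subquadratic exactly when $s\le3$. Lemma~\ref{lem:kappa} also gives $\kappa_s<6$ for all $s\le81$, where $6$ is the exponent obtained in~\cite{GKZ} for $s=0$.

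\section{Conclusion and Future Directions}\label{sec:concl}

Self-regularity of two-layer ReLU networks survives any fixed number of negative output weights, and recursion~\eqref{eq:kappa} gives their cost in samples. Several questions remain open.

Our upper and lower bounds differ by logarithmic factors, and we do not claim that the rate $\rho^{1/3}$ is optimal. We have also not tracked how the constants depend on $s$. It would be interesting to know how far the law $d^{\sqrt s/2+O(1)}$ persists when $s$ grows with $d$.

The solid cube has threshold $d^{3/2}$ for $s=1$, whereas the discrete cube has an exponential one. Which property of a general input distribution determines the threshold?

Finally, the networks of Theorem~\ref{thm:interp} rely on very precise cancellations. We do not know whether gradient methods find them, or whether those methods generalize well below $d^{\kappa_s}$ samples.

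\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

\paragraph{Log-concave vectors.} Orthogonal projections of an isotropic log-concave vector are isotropic and log-concave in their range. We use the following published results.

\begin{theorem}\label{thm:lc}
Let $X$ satisfy Assumption~\ref{as:lc}.
\begin{itemize}
\item[(i)] {\rm\cite[Theorem~5.14]{LV07}} If $\dim U=n$, the density $p$ of $\Pi_UX$ satisfies $c_n\ind\{\|z\|\le c_n\}\le p(z)\le C_n$, where $c_n,C_n>0$ depend only on $n$.
\item[(ii)] {\rm\cite{GM11}} We have $\frac12\sqrt d\le\|X\|\le2\sqrt d$ with probability at least $1-Ce^{-c\sqrt d}$.
\item[(iii)] {\rm\cite[Theorem~3.6]{ALPT10}} Let $N\le e^{\sqrt d}$. With probability at least $1-e^{-c\sqrt d}$, for every $m\le N$ and every unit vector $z\in\R^N$ with at most $m$ non-zero entries, $\|\sum_iz_iX_i\|\le C(\sqrt d+\sqrt m\ln(2N/m))$.
\item[(iv)] {\rm\cite[Theorem~2.3 and Proposition~3.2]{Fat19}, \cite{Kla14}} There is a measurable map $\tau$ from $\R^d$ to the symmetric positive semidefinite $d\times d$ matrices, called a Stein kernel, such that
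\begin{equation}\label{eq:stein}
\E[X^T\Phi(X)]=\E\langle\tau(X),\nabla\Phi(X)\rangle
\end{equation}
for all smooth compactly supported $\Phi:\R^d\to\R^d$, and $\|v^T\tau(X)v\|_{L^p}\le8p^2$ for all unit vectors $v$ and all $p\ge1$.
\end{itemize}
\end{theorem}

In~\cite{Fat19}, the moment bound in (iv) is stated for densities that are bounded above and below on a bounded open convex set. The general case follows by a limit. Restrict the density to the interior of the set where it exceeds $1/n$, and put the result in isotropic position. This gives $X^{(n)}\to X$ in law, with kernels $\tau_n$. The moments of $(X^{(n)},\tau_n(X^{(n)}))$ are bounded uniformly in $n$, so a subsequence converges in law to some $(X,S)$. Then $\tau(X)=\E[S\mid X]$ has the stated properties. By mollification and truncation, \eqref{eq:stein} extends to locally Lipschitz $\Phi$ such that $\Phi$ and $\nabla\Phi$ grow at most polynomially.

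Part (i) implies $p(z)\le C_ne^{-c_n\|z\|}$, after changing the constants. Indeed, if $p(z)\ge p(0)/e$, then $p$ is bounded below on the convex hull of $z$ and a fixed ball, which bounds $\|z\|$. Log-concavity along rays then gives the decay. Consequently, for $\dim U\le2s+2$, unit vectors $v$, $t>0$ and $p\ge1$,
\begin{equation}\label{eq:basic}
\Pb(\|\Pi_UX\|>t)\le Ce^{-ct},\qquad \bigl(\E\|\Pi_UX\|^p\bigr)^{1/p}\le Cp,\qquad \Pb(|v^TX|\le t)\le Ct .
\end{equation}

For unit vectors $w,v$, define the \emph{wedge function}
\[
\phi_{w,v}(x)=\ReLU(w^Tx)-\Step(v^Tx)\,w^Tx=|w^Tx|\,\ind\{\Step(w^Tx)\ne\Step(v^Tx)\}.
\]
Let $\theta=\|w-v\|$, and let $U$ be a plane containing $w$ and $v$. Where the two steps differ, $|w^Tx|\le|(w-v)^Tx|$. In $U$ this region is a double sector of angle $O(\theta)$. Integration in polar coordinates gives
\begin{equation}\label{eq:wedge}
0\le\phi_{w,v}(x)\le\theta\|\Pi_Ux\|,\qquad \E\phi_{w,v}\le C\theta^2,\qquad \Pb\bigl(\Step(w^TX)\ne\Step(v^TX)\bigr)\le C\theta .
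\end{equation}

\paragraph{Uniform deviations.} Call a family of sets $\{A_\pi\}$ \emph{$m$-tame} if $\pi$ ranges over a subset of $\R^{md}$ and the relation $x\in A_\pi$ is a fixed Boolean function of the signs of $m$ polynomials in $\pi$ of degree at most $m$. The coefficients of these polynomials may be arbitrary measurable functions of $x$.

\begin{lemma}\label{lem:vc}
Let $\mathfrak T$ be a union of at most $m$ families that are $m$-tame. Let $N\ge d\ge2$ and $\varepsilon=C_0d\ln N/N$, where $C_0$ is large enough in terms of $m$. For i.i.d.\ samples from any distribution, with probability at least $1-N^{-d}$,
\begin{equation}\label{eq:vcsets}
|\Pb_N(A)-\Pb(A)|\le\sqrt{\varepsilon\Pb(A)}+\varepsilon\qquad\text{for all }A\in\mathfrak T .
\end{equation}
On this event, if $|g|\le B$ and the sets $\{g>t\}$ and $\{g<-t\}$ belong to $\mathfrak T$ for all $t>0$, then
\begin{equation}\label{eq:vcfun}
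|\E_Ng-\E g|\le2\sqrt{B\varepsilon\,\E|g|}+2B\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
By Warren's theorem in the form given in~\cite{GJ95}, $k\ge n$ polynomials of degree at most $D$ in $n$ variables have at most $(8eDk/n)^n$ sign patterns. So $\mathfrak T$ has at most $S=(C_mN)^{md}$ traces on any $2N$ points. The relative deviation inequalities of Vapnik and Chervonenkis~\cite[Theorem~5.1]{BBL05} state that each of the bounds
\[
\Pb(A)-\Pb_N(A)\le\sqrt{\varepsilon\Pb(A)},\qquad \Pb_N(A)-\Pb(A)\le\sqrt{\varepsilon\Pb_N(A)}
\]
holds for all $A\in\mathfrak T$ with probability at least $1-4Se^{-N\varepsilon/4}$. The second bound implies $\sqrt{\Pb_N(A)}\le\sqrt{\Pb(A)}+\sqrt\varepsilon$, and~\eqref{eq:vcsets} follows. For~\eqref{eq:vcfun}, integrate~\eqref{eq:vcsets} over the levels $t\in(0,B)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

We also use the standard Rademacher bound, which follows from symmetrization, contraction and the bounded differences inequality; see~\cite[Section~3]{BBL05}. Let $\mathfrak R_N(\mathcal H)=\E\sup_{g\in\mathcal H}|\frac1N\sum_i\xi_ig(X_i)|$, where the $\xi_i$ are independent uniform signs. This quantity does not change when $\mathcal H$ is replaced by its convex hull. For $|Y|\le M$, the clipped squared loss takes values in $[0,4M^2]$ and is $4M$-Lipschitz in the prediction. Hence, for a fixed class $\mathcal H$, with probability at least $1-2e^{-d}$,
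\begin{equation}\label{eq:rad}
\sup_{g\in\mathcal H}|\cL(\bar g)-\hL(\bar g)|\le CM\,\mathfrak R_N(\mathcal H)+CM^2\sqrt{d/N}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:outer}}\label{sec:pf-outer}

Let $R$ be a finite set of unit vectors. A \emph{gated function} with gates $R$ is a function of the form
\[
g(x)=u_0^Tx+\sum_{v\in R}\Step(v^Tx)\,u_v^Tx,\qquad u_0,u_v\in\R^d .
\]
Outside a small set, we will write a network as a gated function plus a non-negative combination of wedge functions. We then test it against a function that is nearly orthogonal to the gated part and is positively correlated with every wedge. The first lemma provides such a function for the population.

\begin{lemma}\label{lem:cert}
Let $1\le|R|\le s$. Define
\[
\psi(x)=\Bigl(1+\sum_{v\in R}(v^Tx)^{-2}\Bigr)^{-1},\qquad T\zeta=\langle\tau,\nabla^2\zeta\rangle-x^T\nabla\zeta+\zeta,\qquad K_0=T\psi,
\]
with $\psi=K_0=0$ on the hyperplanes $v^\perp$, $v\in R$. Then:
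\begin{itemize}
\item[(a)] $\|K_0(X)\|_{L^p}\le Cp^2$ for all $p\ge1$.
\item[(b)] $\E[K_0g]=0$ for every gated function $g$ with gates $R$.
\item[(c)] $\E[K_0(X)\ReLU(w^TX)]\ge c\,\theta^2$ for every unit vector $w$, where $\theta=\min_{v\in R}\min_\pm\|w\pm v\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $t_v=v^Tx$ and $p_v=\psi\,t_v^{-2}$, so that $\sum_vp_v\le1$. Off the hyperplanes, the derivatives of $\psi$ in the variables $t_v$ are
\[
\partial_v\psi=2\psi^2t_v^{-3},\qquad \partial_v\partial_{v'}\psi=8\psi^3t_v^{-3}t_{v'}^{-3}-6\,\ind\{v=v'\}\,\psi^2t_v^{-4}.
\]
Hence $\|\nabla\psi\|\le2\sqrt\psi$, $0\le x^T\nabla\psi=2\psi(1-\psi)\le1$, and
\[
\sum_{v,v'}|\partial_v\partial_{v'}\psi|\le8\Bigl(\sum_vp_v^{3/2}\Bigr)^2+6\sum_vp_v^2\le14 .
\]
Since $\psi\le\min_vt_v^2$, both $\psi$ and $\nabla\psi$ vanish on the hyperplanes. So $\psi$ belongs to the class $C^{1,1}$ of functions with a Lipschitz gradient, and so does $\psi(x)\Step(v^Tx)$ for each $v\in R$. As $\tau$ is positive semidefinite, $|K_0|\le1+14\sum_vv^T\tau v$. This proves (a).

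For $\zeta,\zeta'\in C^{1,1}$, apply~\eqref{eq:stein} to $\Phi=\zeta\nabla\zeta'-\zeta'\nabla\zeta$. Since $\tau$ is symmetric, we obtain
\begin{equation}\label{eq:sym}
\E[\zeta\,T\zeta']=\E[\zeta'\,T\zeta].
\end{equation}
The operator $T$ annihilates linear functions. Taking $\zeta$ linear, and $\zeta'=\psi$ or $\zeta'=\psi\,\Step(v^Tx)$, proves (b).

For (c) we may assume $\theta>0$, since otherwise (b) applies. Define the linear functional $\nu(\zeta)=\E[\ReLU(w^TX)\,T\zeta(X)]$. We claim that
\begin{equation}\label{eq:pos}
\nu(\zeta)\ge0\quad\text{if $\zeta\in C^{1,1}$ is bounded, Lipschitz and non-negative on }w^\perp .
\end{equation}
Let $\sigma_\epsilon(t)=(t+\epsilon)^2/(4\epsilon)$ for $|t|\le\epsilon$, and $\sigma_\epsilon(t)=t_+$ otherwise. Then
\[
T[\sigma_\epsilon(w^Tx)]=\frac1{2\epsilon}\ind\{|w^Tx|\le\epsilon\}\,w^T\tau w+O(\epsilon)
\]
uniformly in $x$. Where $|w^Tx|\le\epsilon$ we have $\zeta\ge-\epsilon\,\mathrm{Lip}(\zeta)$. So~\eqref{eq:sym} gives
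\[
\E[\sigma_\epsilon(w^TX)\,T\zeta]\ge-\tfrac12\mathrm{Lip}(\zeta)\,\E\bigl[\ind\{|w^TX|\le\epsilon\}\,w^T\tau w\bigr]-O(\epsilon).
\]
Letting $\epsilon\to0$ proves~\eqref{eq:pos}.

For $v\in R$, let $\tilde v$ be the unit vector along $\Pi_{w^\perp}v$. Note that
\begin{equation}\label{eq:sine}
\|\Pi_{w^\perp}v\|=\tfrac12\|w-v\|\,\|w+v\|\ge\tfrac1{\sqrt2}\min_\pm\|w\pm v\| .
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\eta\in(0,1)$, put $\chi_v(x)=\chi(\tilde v^Tx/\eta)\chi(w^Tx/\eta)$. On $w^\perp$ we have
\begin{equation}\label{eq:minor}
\psi\ge\frac{\eta^2\theta^2}{4s}\Bigl(1-\sum_{v\in R}\chi_v\Bigr).
\end{equation}
Indeed, the right side is positive only if $|\tilde v^Tx|>\eta$ for all $v$, and in that case $t_v^2\ge\eta^2\theta^2/2$ for all $v$.

The support of $\chi_v$ has probability at most $C\eta^2$. On this support, $\ReLU(w^Tx)\le2\eta$ and $|T\chi_v|\le C\eta^{-2}(1+w^T\tau w+\tilde v^T\tau\tilde v)$. H\"older's inequality with exponents $4$ and $4/3$ gives
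\[
|\nu(\chi_v)|\le C\eta^{-1}(\eta^2)^{3/4}=C\sqrt\eta .
\]
Also $\nu(1)=\E\,\ReLU(w^TX)\ge c$ by Theorem~\ref{thm:lc}(i). Choose $\eta$ small in terms of $s$, so that $\nu(1-\sum_v\chi_v)\ge c/2$. Now~\eqref{eq:pos} and~\eqref{eq:minor} give $\nu(\psi)\ge c\theta^2$.
\end{proof}

The second lemma limits how much a gated function can concentrate. It is essential that the separation $r$ appears only to the first power. The proof uses the classical device of removing ridge functions by finite differences; see~\cite{Pin15}.

\begin{lemma}\label{lem:gated}
Let $1\le|R|\le s$ and $0<r\le1$. Suppose that $\|v\pm v'\|\ge r$ for all distinct $v,v'\in R$ and both signs. For every gated function $g$ with gates $R$, there is a subspace $U$ of dimension at most $2s+2$ such that
\[
|g(x)|\le\frac Cr\,\|\Pi_Ux\|\;\E|g|\qquad\text{for all }x\in\R^d .
\]
\end{lemma}

\begin{proof}
If $|R|=1$, add an orthogonal gate with coefficient zero. Thus $q=|R|\ge2$. Let $U$ be the span of the gates and the coefficient vectors. Since $g(x)=g(\Pi_Ux)$, we work inside $U$. By Theorem~\ref{thm:lc}(i) and positive homogeneity,
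\[
I\triangleq\int_{z\in U,\ \|z\|\le1+4q}|g(z)|\,dz\le C\,\E|g| .
\]
It suffices to prove that $|g(x)|\le CI/r$ for $x\in U$ with $\|x\|\le1$.

Let $D_zg(x)=g(x)-2g(x+z)+g(x+2z)$. These operators commute and annihilate linear functions. If $z\perp v$, then $D_z$ also annihilates $\Step(v^Tx)u_v^Tx$. So $\prod_{v\in R}D_{z_v}g=0$ for any vectors $z_v\perp v$, and therefore
\begin{equation}\label{eq:diff1}
|g(x)|\le2^q\sum_{\alpha\in\{0,1,2\}^R\setminus\{0\}}\Bigl|g\Bigl(x+\sum_v\alpha_vz_v\Bigr)\Bigr| .
\end{equation}
Next fix a gate $v_*$, a point $y$, and vectors $z_v'\perp v$ for $v\ne v_*$. Choose signs so that all the numbers $v_*^T(\pm z'_v)$ are non-negative if $v_*^Ty\ge0$, and non-positive otherwise. Then $\Step(v_*^T\cdot)$ is constant on the points that occur in $\prod_{v\ne v_*}D_{\pm z_v'}g(y)$. On these points the term of $g$ with gate $v_*$ agrees with a linear function. Since $q\ge2$, the whole expression vanishes. Hence
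\begin{equation}\label{eq:diff2}
|g(y)|\le2^q\sum_{\beta\in\{-2,\dots,2\}^{R\setminus\{v_*\}}\setminus\{0\}}\Bigl|g\Bigl(y+\sum_{v\ne v_*}\beta_vz_v'\Bigr)\Bigr| .
\end{equation}
Apply~\eqref{eq:diff2} to each term of~\eqref{eq:diff1}, choosing $v_*$ with $\alpha_{v_*}\ne0$. Take all the $z_v,z_v'$ independent and uniform in the unit ball of $U\cap v^\perp$.

We have bounded $|g(x)|$ by $C$ times a sum of at most $C$ terms $|g(x+Z)|$ with $\|Z\|\le4q$. Each $Z$ is a sum of independent vectors, two of which are non-zero integer multiples of $z_{v_*}$ and of $z_v'$ for some $v\ne v_*$. By~\eqref{eq:sine}, the variable $v_*^Tz_v'$ has density at most $C/r$. The vector $z_{v_*}$ has a bounded density on $U\cap v_*^\perp$. So the sum of these two multiples has density at most $C/r$ on $U$, and the same is true of $Z$. Taking expectations gives $|g(x)|\le CI/r$.
\end{proof}

\paragraph{The good event.} From now on assume the hypotheses of Theorem~\ref{thm:outer}, and put
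\[
L=C_0\ln N,\qquad \varepsilon=dL/N,\qquad G=\sqrt d\,L^4 .
\]
We first choose $C_0$ large, then the exponent $c$ in $N\le\exp(d^c)$ small, and finally $d$ large. Since $N\ge d$, we may assume that $L$ exceeds any given constant. Let $\cE$ be the event on which the following hold.
\begin{itemize}
\item[(E1)] $\|X_i\|\le2\sqrt d$ for all $i\in[N]$.
\item[(E2)] $\sum_i(|e^TX_i|-L)_+\le Cd$ for every unit vector $e$.
\item[(E3)] Inequality~\eqref{eq:vcsets} holds for the deterministic family $\mathfrak T$ described in Step~2 below.
\end{itemize}
To see that (E2) is likely, suppose that exactly $m\ge1$ of its terms are positive. On the event of Theorem~\ref{thm:lc}(iii), their sum is at most
\[
C\sqrt{md}+Cm\ln(2N)-mL\le C\sqrt{md}-m\le C^2d/4 .
\]
Together with Theorem~\ref{thm:lc}(ii) and Lemma~\ref{lem:vc}, this gives $\Pb(\cE)\ge1-e^{-c\sqrt d}$.

Fix a parameter $\lambda\in[\sqrt\rho,1]$, and define the scales $r_j=G^{2\kappa_j}/(\lambda^2N)$ for $0\le j\le s$. They satisfy~\eqref{eq:scales}, as well as
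\begin{equation}\label{eq:r}
r_0=\frac{\varepsilon L^7}{\lambda^2}\ge\frac1N,\qquad r_1=Gr_0,\qquad r_s=\frac\rho{\lambda^2}\le1,\qquad r_{j-1}\le L^{-9}r_j .
\end{equation}
The last inequality holds because $r_j/r_{j-1}\ge d^{\kappa_j-\kappa_{j-1}}$ and $L\le C_0d^c$.

Let $\cA_\lambda$ consist of the functions $g(x)\ind\{\|x\|\le2\sqrt d\}$, where $g$ is gated with at most $s+1$ gates, $\E|g|\le1$, and $|g(x)|\le L/r_0$ whenever $\|x\|\le2\sqrt d$. This class is deterministic and contains $0$. The following proposition is the core of the upper bound.

\begin{proposition}\label{prop:main}
On $\cE$, every $f\in\cF_s$ has the following properties.
\begin{itemize}
\item[(a)] $\|a\|_{(\rho/\lambda^2)}\le C\|f\|_N$.
\item[(b)] There are a set $\cB\subset\R^d$ and a function $F\in C\|f\|_N\cdot\mathrm{conv}(\cA_\lambda)$ such that
\[
(\Pb+\Pb_N)(\cB^c)\le C\rho/\lambda^2,\qquad (\E+\E_N)\bigl[|f-F|\,\ind_\cB\bigr]\le C\lambda^2\|f\|_N .
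\]
\end{itemize}
\end{proposition}

\begin{proof}
Since $\ReLU(-t)=\ReLU(t)-t$, we may reverse the direction of any neuron and absorb the change into $u$. This affects neither $f$ nor its outer norms.

\medskip\noindent\emph{Step 1: clustering the negative neurons.} Start with the $s$ singleton clusters $\{v_l\}$. At stage $j=1,2,\dots$, look for $v,v'$ in different clusters with $\min_\pm\|v\pm v'\|\le r_j$. If there is such a pair, reverse all vectors of one of the two clusters if necessary, so that $\|v-v'\|\le r_j$. Then merge the two clusters and record the edge $q_j=v-v'$. Let $k\in[s]$ be the first stage at which there is no such pair. Choose one representative from each cluster, and let $R$ be the set of representatives. Then:
\begin{itemize}
\item $\|q_j\|\le r_j$ for $1\le j<k$;
\item each $v_l$ differs from its representative by a signed sum of distinct edges;
\item $\|v\pm v'\|>r_k$ for distinct $v,v'\in R$.
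\end{itemize}
Put $V=\mathrm{span}(v_1,\dots,v_s)$ and
\[
\gamma=\frac{r_k}G,\qquad h=4\sqrt d\,\gamma=\frac{4r_k}{L^4},\qquad \theta_*=\frac h{2L}=\frac{2r_k}{L^5}.
\]
Let $\Omega$ be the set of $x$ with $\|x\|\le2\sqrt d$ for which $\Step(v_l^Tx)$ is constant within each cluster.

For a positive neuron $w$, put $\theta(w)=\min_{v\in R}\min_\pm\|w\pm v\|$, so that $\theta(w)\ge\Delta(w)$. Orient $w$ so that $\theta(w)=\|w-v\|$ for some $v\in R$, and write $\phi_w=\phi_{w,v}$. On $\Omega$, a negative neuron with representative $v$ equals $\Step(v^Tx)v_l^Tx$. Therefore
\begin{equation}\label{eq:decomp}
f=g+\sum_ja_j\phi_{w_j}\quad\text{on }\Omega,
\end{equation}
where $g$ is gated with gates $R$. Call $w$ \emph{far} if $\theta(w)\ge\theta_*$, and \emph{near} otherwise.

\medskip\noindent\emph{Step 2: the empirical certificate.} Take $K_0$ from Lemma~\ref{lem:cert} for the set $R$, and define
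\begin{align*}
\cB&=\Bigl\{x\in\Omega:\ \min_{v\in R}|v^Tx|>h,\ \ \|\Pi_Vx\|\le L,\ \ |K_0(x)|\le L^2\Bigr\},\\
K&=K_0\ind_\cB+L^2\ind_{\Omega\setminus\cB}.
\end{align*}
Thus $|K|\le L^2$, and $K$ vanishes outside $\Omega$. Each of the events $\|X\|>2\sqrt d$, $\|\Pi_VX\|>L$ and $|K_0(X)|>L^2$ has probability at most $N^{-2}$. For the last one, use Lemma~\ref{lem:cert}(a) with $p=\ln N$. By~\eqref{eq:basic}, \eqref{eq:wedge} and~\eqref{eq:r},
\begin{equation}\label{eq:small}
\Pb\bigl(\Omega^c\cup\{|K_0|>L^2\}\bigr)\le Cr_{k-1},\qquad \Pb(\cB^c)\le Ch .
\end{equation}
Suppose that $\dim U\le2s+2$, $t\ge1/N$ and $\Pb(A)\le Ct$. H\"older's inequality with exponents $p$, $p$ and $p/(p-2)$, where $p=\ln N$, gives
\begin{equation}\label{eq:holder}
\E\bigl[(L^2+|K_0|)\,\|\Pi_UX\|\,\ind_A\bigr]\le CL^3t^{1-2/p}\le CL^3t .
\end{equation}

We can now specify $\mathfrak T$. It consists of the sets $\cB^c$ and the level sets of $K^2$, $Kg'$ and $|g'|\ind_\Omega$, where $g'$ is any gated function with at most $s+1$ gates. We let all the defining data vary freely: the partition into clusters, the representatives, the vectors $v_l$, an orthonormal basis of $V$, the vectors defining $g'$, and all thresholds. There are at most $C$ discrete choices and at most $Cd$ real parameters. For fixed $x$, the value $K_0(x)$ is a rational function of bounded degree in the representatives, wherever no $v^Tx$ vanishes. So $\mathfrak T$ is a deterministic family to which Lemma~\ref{lem:vc} applies, with $m$ depending only on $s$.

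Since $(L/r_0)\varepsilon=\lambda^2L^{-6}$, inequality~\eqref{eq:vcfun} shows that every $g'\in\cA_\lambda$ satisfies
\begin{equation}\label{eq:transfer}
\bigl|(\E_N-\E)[Kg']\bigr|\le\frac4L,\qquad \bigl|(\E_N-\E)[\,|g'|\ind_\Omega]\bigr|\le\frac4L .
\end{equation}
We also have $\E K^2\le\E K_0^2+CL^4h\le C$, together with $L^4\varepsilon\le1$ and $\varepsilon\le h$. Hence~\eqref{eq:vcfun} and~\eqref{eq:vcsets} give
\begin{equation}\label{eq:K2}
\|K\|_N\le C,\qquad \Pb_N(\cB^c)\le Ch .
\end{equation}

\medskip\noindent\emph{Step 3: the gated part.} We claim that
\begin{equation}\label{eq:gpart}
|\E_N[Kg]|\le\frac CL\,\E|g|,\qquad \E|g|\le2\,\E_N[|g|\ind_\Omega].
\end{equation}
Lemma~\ref{lem:gated} gives $|g(x)|\le Cr_k^{-1}\|\Pi_Ux\|\,\E|g|$. Since $r_k\ge r_1\ge\sqrt d\,r_0$, it follows that
\begin{equation}\label{eq:gatom}
g\,\ind\{\|x\|\le2\sqrt d\}\in C\,\E|g|\cdot\cA_\lambda .
\end{equation}
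By~\eqref{eq:small} and~\eqref{eq:holder},
\[
\E\bigl[(L^2+|K_0|)\,|g|\,\ind_{\cB^c}\bigr]\le\frac{CL^3h}{r_k}\,\E|g|\le\frac CL\,\E|g| .
\]
Since $\E[K_0g]=0$, this yields $|\E[Kg]|\le(C/L)\E|g|$. It also yields $\E[|g|\ind_\Omega]\ge(1-C/L)\E|g|$. Now~\eqref{eq:gpart} follows from~\eqref{eq:transfer} and~\eqref{eq:gatom}.

\medskip\noindent\emph{Step 4: far neurons.} Let $\theta=\theta(w)\ge\theta_*$. We claim that
\begin{equation}\label{eq:far}
\E_N[K\phi_w]\ge c\,\theta^2,\qquad \E_N[\phi_w\ind_\Omega]\le C\theta^2 .
\end{equation}
The function $\phi_w$ is gated with two gates. By~\eqref{eq:wedge}, $\E\phi_w\le C\theta^2$, and $\phi_w/\theta^2\le2\sqrt d/\theta_*\le L/r_0$ on the ball of radius $2\sqrt d$. Hence
\begin{equation}\label{eq:watom}
\phi_w\,\ind\{\|x\|\le2\sqrt d\}\in C\theta^2\cdot\cA_\lambda .
\end{equation}
Parts (b) and (c) of Lemma~\ref{lem:cert} give $\E[K_0\phi_w]\ge c\theta^2$. Moreover $\phi_w\ge0$, and $K\ge K_0$ outside $\Omega^c\cup\{|K_0|>L^2\}$. Using~\eqref{eq:wedge}, \eqref{eq:small}, \eqref{eq:holder} and $r_{k-1}\le\theta_*L^{-4}$, we obtain
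\[
\E[K\phi_w]\ge c\theta^2-CL^3\theta\,r_{k-1}\ge(c-C/L)\,\theta^2 .
\]
Now~\eqref{eq:far} follows from~\eqref{eq:transfer} and~\eqref{eq:watom}.

\medskip\noindent\emph{Step 5: near neurons.} This is the step that determines the exponent. Let $\|w-v\|<\theta_*$ with $v\in R$. We claim that
\begin{equation}\label{eq:near}
(\E+\E_N)[\phi_w\ind_\cB]\le C\lambda^2L^{-8}\,\E_N[\phi_w\ind_\Omega].
\end{equation}
Once this is proved, the definition of $K$ gives
\begin{equation}\label{eq:near2}
\E_N[K\phi_w]\ge L^2\,\E_N[\phi_w\ind_\Omega]-2L^2\,\E_N[\phi_w\ind_\cB]\ge\E_N[\phi_w\ind_\Omega].
\end{equation}

Write $w=\Pi_Vw+\beta e$, where $e\perp V$ is a unit vector and $0\le\beta<\theta_*$. For $x\in\cB$ we have $|(w-v)^T\Pi_Vx|\le\theta_*L=h/2$. So $w^T\Pi_Vx$ has the sign of $v^Tx$ and has absolute value at least $h/2$. It follows that
\[
\phi_w(x)\le\bigl(\beta|e^Tx|-h/2\bigr)_+\qquad\text{for }x\in\cB .
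\]
If $\beta\le\gamma$, the right side vanishes because $\|x\|\le2\sqrt d$, and~\eqref{eq:near} holds. Assume from now on that $\beta>\gamma$. Since $h/2\ge\beta L$, the right side is at most $\beta(|e^Tx|-L)_+$. By (E2) and~\eqref{eq:basic},
\[
(\E+\E_N)[\phi_w\ind_\cB]\le C\beta d/N=C\lambda^2L^{-8}\beta r_0 .
\]
It remains to show that $\E_N[\phi_w\ind_\Omega]\ge c\beta r_0$. Since $\varepsilon\le L^{-7}r_0$, by~\eqref{eq:vcsets} it suffices to prove
\begin{equation}\label{eq:mass}
\Pb\bigl(X\in\Omega,\ \phi_w(X)>c\beta\bigr)\ge c\,r_0 .
\end{equation}

Let $V'=V\cap v^\perp$, and consider the symmetric set
\begin{multline*}
S=\bigl\{y\in V':\ \|y\|\le2s,\ \ |q_j^Ty|\le2s\gamma\ \text{ for all }j<k,\\ |v'^Ty|\ge10s^2\gamma\ \text{ for all }v'\in R\setminus\{v\}\bigr\}.
\end{multline*}
To estimate its volume, put $q_j'=\Pi_{V'}q_j$. Let $Q$ be the centered Gaussian law on $V'$ with inverse covariance
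\[
H=I+\gamma^{-2}\sum_{j<k}q_j'q_j'^T .
\]
Under $Q$, the second moment of $\|y\|$ is at most $s$, and that of each $q_j^Ty$ is at most $\gamma^2$. By Markov's inequality, the upper bounds in the definition of $S$ fail with total probability at most $1/2$. For $v'\in R\setminus\{v\}$, inequality~\eqref{eq:sine} gives
\[
\mathrm{Var}_Q(v'^Ty)\ge\frac{\|\Pi_{V'}v'\|^2}{\|H\|_{\rm op}}\ge\frac{r_k^2\,\gamma^2}{2(\gamma^2+s\,r_{k-1}^2)}\ge cL^8\gamma^2 .
\]
So the lower bounds fail with probability at most $CL^{-4}$, and $Q(S)\ge1/4$. The density of $Q$ is at most $\sqrt{\det H}$. Sylvester's determinant identity and Hadamard's inequality give $\det H\le\prod_{1\le j<k}(1+r_j^2/\gamma^2)$. Therefore
\begin{equation}\label{eq:vol}
\mathrm{vol}(S)\ge c\prod_{1\le j<k}\min\{1,\gamma/r_j\}=c\,r_0/\gamma,
\end{equation}
where the equality is~\eqref{eq:scales}. If $V'=\{0\}$, then $R=\{v\}$, and we give $S=\{0\}$ volume one.

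Now consider the points $z=tv+y+t'e$ of $U=V+\R e$ for which
\[
6s^2\gamma\le t\le7s^2\gamma,\qquad y\in S,\quad w^Ty\le0,\qquad -9s^2\le t'\le-8s^2 .
\]
They have norm at most $18s^2$. By~\eqref{eq:vol} and the symmetry of $S$, they form a set of volume at least $cr_0$ in $U$. We check the signs of the neurons at such a point.
\begin{itemize}
\item If $v_l$ is in the cluster of $v$, then $v_l^Tv\ge1/2$. Hence $v_l^Tz\ge t/2-2s^2\gamma>0$.
\item If $v_l$ has representative $v'\ne v$, then $|v_l^Tz-v'^Ty|\le t+2s^2\gamma\le9s^2\gamma$. Hence $v_l^Tz$ has the sign of $v'^Ty$.
\item We have $w^Tz\le7s^2\gamma-8s^2\beta\le-\beta$, while $v^Tz>0$. Hence $\phi_w(z)\ge\beta$.
\end{itemize}
Thus the signs agree within every cluster. Scale this set by a small constant, so that it lies in the ball where the density of $\Pi_UX$ is bounded below. The signs do not change, and the values of $\phi_w$ and the volume change by constant factors. Both the signs and $\phi_w(x)$ depend only on $\Pi_Ux$. Discarding the event $\|X\|>2\sqrt d$ costs at most $N^{-2}\le r_0/N$. This proves~\eqref{eq:mass}, and with it~\eqref{eq:near} and~\eqref{eq:near2}.

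\medskip\noindent\emph{Step 6: conclusion.} Put
\[
\Sigma=\sum_{j:\,w_j\text{ far}}a_j\,\theta(w_j)^2+\sum_{j:\,w_j\text{ near}}a_j\,\E_N[\phi_{w_j}\ind_\Omega].
\]
Multiply~\eqref{eq:decomp} by $K$ and average over the sample. Since $a_j\ge0$, the bounds \eqref{eq:K2}, \eqref{eq:gpart}, \eqref{eq:far} and~\eqref{eq:near2} give
\[
C\|f\|_N\ge\E_N[Kf]\ge c\,\Sigma-\frac CL\,\E|g| .
\]
On the other hand, \eqref{eq:decomp}, \eqref{eq:gpart} and~\eqref{eq:far} give $\E|g|\le2\|f\|_N+C\Sigma$. As $L$ is large, we conclude that
\begin{equation}\label{eq:final}
\Sigma+\E|g|\le C\|f\|_N .
\end{equation}
If $\Delta(w_j)\ge\rho/\lambda^2=r_s$, then $\theta(w_j)\ge\Delta(w_j)\ge\theta_*$, so $w_j$ is far. This proves (a).

For (b), take
\[
F=\Bigl(g+\sum_{j:\,w_j\text{ far}}a_j\phi_{w_j}\Bigr)\ind\{\|x\|\le2\sqrt d\}.
\]
By~\eqref{eq:gatom}, \eqref{eq:watom} and~\eqref{eq:final}, we have $F\in C\|f\|_N\cdot\mathrm{conv}(\cA_\lambda)$. On $\cB$, the difference $f-F$ is the sum of the near terms in~\eqref{eq:decomp}. It is therefore controlled by~\eqref{eq:near} and~\eqref{eq:final}. The bound on $\cB^c$ follows from~\eqref{eq:small}, \eqref{eq:K2} and $h\le r_s$.
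\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
The first assertion is Proposition~\ref{prop:main}(a) with $\lambda=1$. The second follows from $\|f\|_N\le\hL(f)^{1/2}+(\frac1N\sum_iY_i^2)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}\label{sec:pf-interp}

\begin{proof}
In this proof we use the parameters
\[
L=C_0\ln d,\qquad G=\frac{\sqrt d}{7L^2},\qquad r_j=G^{2(\kappa_j-\kappa_s)},\qquad \gamma_j=\frac{r_j}G,
\]
where $C_0$ is large in terms of $s$. Then $r_0<\dots<r_s=1$, identity~\eqref{eq:scales} holds, and $Nr_0\le Cd/(\ln d)^4$. The negative neurons, before normalization, are
\[
v_1=e_1,\qquad v_{j+1}=e_1+r_je_{j+1}\quad(1\le j<s).
\]
Almost surely no $v_l^TX_i$ is zero. For $k\in[s]$, put $\bar v_k=\frac1k\sum_{l\le k}v_l$ and
\begin{align*}
D_k&=\{i:\ v_1^TX_i,\dots,v_k^TX_i\text{ do not all have the same sign}\},\\
J_k&=\{i:\ |v_l^TX_i|\le s\gamma_k\text{ for all }l\le k\}.
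\end{align*}
Put also $D_{s+1}=[N]$, so that $\emptyset=D_1\subset D_2\subset\dots\subset D_{s+1}$. An average of $k\le s$ numbers of the same sign has absolute value at least $1/s$ times that of each of them. Hence
\begin{equation}\label{eq:margin}
|\bar v_k^TX_j|>\gamma_k\qquad\text{for }j\notin D_k\cup J_k .
\end{equation}

\medskip\noindent\emph{Step 1: directions that isolate one sample.} Project $X_i$ onto the orthogonal complement of $\{X_j:j\in J_k\setminus\{i\}\}$. Let $z_{k,i}$ be the unit vector along this projection, or zero if the projection vanishes. We claim that, with probability at least $1-1/d$, for all $k\in[s]$ and all $i,j\in[N]$ with $j\ne i$,
\begin{equation}\label{eq:isolate}
\max_{l\le s}|e_l^TX_i|\le L,\qquad z_{k,i}^TX_i\ge\sqrt d/3,\qquad |z_{k,i}^TX_j|\le L .
\end{equation}
By~\eqref{eq:basic}, the first bound fails for a given $i$ with probability at most $Ce^{-cL}$.

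If $i\in J_k$, then $|e_1^TX_i|\le s\gamma_k$ and $|e_{j+1}^TX_i|\le2s\gamma_k/r_j$ for $1\le j<k$. Keep the first constraint and those with $\gamma_k<r_j$. The corresponding marginal has a bounded density, so
\[
\Pb(i\in J_k)\le C\gamma_k\prod_{1\le j<k}\min\{1,\gamma_k/r_j\}=Cr_0 .
\]
By the Chernoff bound, $|J_k|\le d/2$ with probability at least $1-e^{-cd}$. The subspace onto which $X_i$ is projected is independent of $X_i$. Conditionally on this subspace, if its dimension is at least $d/2$, Theorem~\ref{thm:lc}(ii) gives the second bound with probability at least $1-Ce^{-c\sqrt d}$.

For the third bound, let $z'$ be defined like $z_{k,i}$ from the sample with $X_j$ removed. Then $z'$ is independent of $X_j$. If $j\notin J_k$, then $z_{k,i}=z'$. If $j\in J_k$, then $z_{k,i}^TX_j=0$. In both cases $|z_{k,i}^TX_j|\le|z'^TX_j|$, and the right side exceeds $L$ with probability at most $Ce^{-cL}$. Since $N\le d^{\kappa_s}$, a union bound proves the claim.

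\medskip\noindent\emph{Step 2: two building blocks.} Assume~\eqref{eq:isolate}. Let $\cC\subset\R^N$ be the set of value vectors $(f(X_i))_{i\le N}$ of the networks in $\cF_s^0$ whose negative neurons point along $v_1,\dots,v_s$. The width is unrestricted, so $\cC$ is a convex cone. It contains the value vectors of
\[
\Lambda_k(x)=\ReLU(\bar v_k^Tx)-\frac1k\sum_{l\le k}\ReLU(v_l^Tx)
\]
and, for every $z\in\R^d$, of
\begin{align*}
\Gamma_{k,z}(x)&=\ReLU\bigl((\bar v_k+z)^Tx\bigr)+\ReLU\bigl((\bar v_k-z)^Tx\bigr)-\frac2k\sum_{l\le k}\ReLU(v_l^Tx)\\
&=\bigl(|z^Tx|-|\bar v_k^Tx|\bigr)_++2\Lambda_k(x).
\end{align*}
Note that $\Lambda_k(X_i)<0$ for $i\in D_k$, and $\Lambda_k(X_i)=0$ for $i\notin D_k$.

Let $i\in D_{k+1}\setminus D_k$. We have $|e_1^TX_i|\le r_kL$. For $k=s$ this is part of~\eqref{eq:isolate}. For $k<s$ it holds because $v_{k+1}^TX_i$ and $e_1^TX_i$ have opposite signs. It follows that $|\bar v_k^TX_i|\le2r_kL$. Take $z=(\gamma_k/L)z_{k,i}$. Then
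\[
z^TX_i\ge\tfrac73\,r_kL>|\bar v_k^TX_i| .
\]
Now let $j\notin D_k\cup\{i\}$. If $j\in J_k$, then $z^TX_j=0$. Otherwise $|z^TX_j|\le\gamma_k<|\bar v_k^TX_j|$ by~\eqref{eq:margin}. Therefore
\begin{equation}\label{eq:spike}
\Gamma_{k,z}(X_i)>0,\qquad \Gamma_{k,z}(X_j)=0\quad\text{for all }j\notin D_k\cup\{i\}.
\end{equation}

\medskip\noindent\emph{Step 3: induction over the scales.} Let $k\in[s]$, and suppose that $\cC$ contains every real vector supported on $D_k$. This is true for $k=1$. Then the values of $\Gamma_{k,z}$ on $D_k$ can be cancelled within $\cC$. By~\eqref{eq:spike}, the cone $\cC$ contains every non-negative vector supported on $D_{k+1}$. If $k<s$, add large multiples of $\Lambda_{k+1}$, which is negative on $D_{k+1}$ and zero elsewhere. This gives every real vector supported on $D_{k+1}$, and the induction continues. At $k=s$ we obtain $\R_{\ge0}^N\subset\cC$, which is (a).

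For (b), observe that $-|e_1^Tx|=e_1^Tx-2\,\ReLU(v_1^Tx)$ is negative at every sample. For large $t$, the numbers $y_i-A\,\ReLU(e_d^TX_i)+t|e_1^TX_i|$ are non-negative, so they are interpolated by a network $f_0$ from (a). The network
\[
f(x)=f_0(x)+A\,\ReLU(e_d^Tx)-t|e_1^Tx|
\]
lies in $\cF_s$ and interpolates $y$. Since $\Delta(e_d)=\sqrt2$, it has $\|a\|_{(1)}\ge2A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:pf-gen}

\begin{proof}
{\bf Part (a).} We use the notation of Section~\ref{sec:pf-outer} with $\lambda=\rho^{1/3}$. Apply Lemma~\ref{lem:vc} to the pairs $(X_i,\xi_i)$ and the functions $(x,\xi)\mapsto\xi g(x)$, $g\in\cA_\lambda$. These functions have tame level sets, mean zero and $L^1$ norm at most one. They are bounded by $B=L/r_0\le N$, and $B\varepsilon\le\lambda^2$. Hence
\[
\mathfrak R_N(\cA_\lambda)\le4\lambda+N\cdot N^{-d}\le5\lambda .
\]
Let $\mathcal H=C(\delta+M)\,\mathrm{conv}(\cA_\lambda)$, with $C$ as in Proposition~\ref{prop:main}(b). Since $d/N\le\rho\le\lambda^2$, inequality~\eqref{eq:rad} shows that, with probability at least $1-2e^{-d}$,
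\begin{equation}\label{eq:hull}
\sup_{F\in\mathcal H}|\cL(\bar F)-\hL(\bar F)|\le CM(\delta+M)\lambda .
\end{equation}
Suppose that both~\eqref{eq:hull} and $\cE$ hold, and let $f\in\cF_s$ have $\hL(f)\le\delta^2$. Then $\|f\|_N\le\delta+M$. So Proposition~\ref{prop:main}(b) provides a set $\cB$ and a function $F\in\mathcal H$. For all $x$ and all $|y|\le M$,
\[
\bigl|(\bar f(x)-y)^2-(\bar F(x)-y)^2\bigr|\le4M^2\ind_{\cB^c}(x)+4M|f(x)-F(x)|\,\ind_\cB(x).
\]
Average this under both the population and the empirical distribution, and combine it with~\eqref{eq:hull}. We obtain
\[
|\cL(\bar f)-\hL(\bar f)|\le CM(\delta+M)\bigl(\lambda+\lambda^2+\rho/\lambda^2\bigr)\le CM(\delta+M)\rho^{1/3}.
\]

{\bf Part (b).} The labels are non-negative, so Theorem~\ref{thm:interp}(a) gives an interpolating network. Since $Y$ is independent of $X$, every predictor has risk at least $\mathrm{Var}(Y)=M^2/4$.
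\end{proof}

\subsection{Proofs of Lemma~\ref{lem:kappa} and Proposition~\ref{prop:zero}}\label{sec:pf-rest}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Put $y_j=\kappa_j-3/2$ for $j\ge1$. Then $y_1=0$, and $y_{s+1}$ is the fixed point of the non-increasing function
\[
H_s(y)=\sum_{1\le j\le s}\bigl(\tfrac12+y_j-y\bigr)_+ .
\]
Since $H_s(y_s)=y_s+\frac12$, we have $y_{s+1}>y_s$. The sequence is unbounded, because convergence would force $y_{s+1}=H_s(y_{s+1})\to\infty$.

Define $H$ on $[0,\infty)$ by $H=H_s$ on $[y_s,y_{s+1})$. On this interval $H$ decreases from $y_s+\frac12$ to $y_{s+1}$, so $y\le H(y)\le y+\frac12$ for all $y\ge0$. The $j$th summand contributes to $H$ only on $[y_j,y_j+\frac12]$, where its integral is $1/8$. Therefore
\[
\frac{y_s^2}2\le\int_0^{y_s}H\le\frac{s-1}8,\qquad \frac s8\le\int_0^{y_s+1/2}H\le\frac{(y_s+1)^2}2-\frac18 .
\]
These inequalities give the stated bounds on $\kappa_s$. Finally, the left side of~\eqref{eq:scales} equals $r$ times $G$ raised to the power
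\[
2\kappa_k-1-\sum_{1\le j<k}(2\kappa_j+1-2\kappa_k)_+=2\kappa_k-1-(2\kappa_k-3)=2\kappa_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Affine half-spaces have VC dimension $d+1$. Hence the expected supremum of $|\Pb_N-\Pb|$ over them is at most $C\sqrt{d/N}$; see~\cite[Section~3]{BBL05}. By the bounded differences inequality, this supremum is at most $\eta/2$ with the probability stated in (a). On that event $\E_N\sigma(w^TX)\ge\sigma(t)\eta/2$ for all $w\in\mathcal W$. Summing with the weights $a_j$ proves (a).

For (b), part (a) shows that $\hL(f)\le\delta^2$ implies $\|a\|_1\le A\triangleq2(\delta+M)/(\eta t)$. Such a network has $\E f^4\le A^4B^4$. Clip it at a level $M'\ge M$. This does not increase the training error, and it lowers the risk by at most
\[
4\,\E[f^2\ind\{f>M'\}]\le4A^4B^4/M'^2 .
\]
Choose $M'$ so that this is at most $\alpha/2$. By contraction and $\E\|X\|^2\le B^2d$, the networks with $\|a\|_1\le A$ have Rademacher complexity at most $2AB\sqrt{d/N}$. Now apply~\eqref{eq:rad} with $M'$ in place of $M$. Its right side is at most $\alpha/2$ once $N/d$ is large enough.
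\end{proof}

\end{document}
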